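\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short proof that multivariate Erlang mixtures\\ are dense in $L^{p}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of Nguyen's theorem that every probability density
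in $L^{p}(\R_{+}^{d})$, $1\le p<\infty$, is the $L^{p}$ limit of finite Erlang
mixtures whose $n$th member has common scale $1/n$. The proof uses the fact that
the first $k$ Erlang densities of rate $n$ add up to $n$ times an Erlang survival
function. That survival function is close to the indicator of an interval,
because the Erlang variance is small. Differences, products and finite sums then
give all step functions, and the theorem follows. No convergence theorem for
approximation operators is needed, and no infinite mixture occurs. As a
corollary, we obtain $L^{p}$ convergence of the explicit finite mixtures whose
weights are cell probabilities.
\end{abstract}

\noindent\textbf{Keywords:} Erlang mixtures; survival function; step functions;
$L^{p}$ approximation; total variation.

\section{Introduction}

Dependent insurance losses and lifetimes are often modelled by mixtures of
products of Erlang densities that share one scale parameter. Many quantities of
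actuarial interest have closed forms in these models \cite{LeeLin2012}, so one
would like to know which distributions they can approximate, and in what sense.

The classical answers concern weak convergence. See \cite{Tijms2003} for the
half-line and \cite{LeeLin2012} for the orthant. An elementary proof for the
orthant that covers finite mixtures is given in \cite{Bladt2021}. Weak
convergence does not imply convergence of densities, however, nor does it control
the probabilities of all events at once. Nguyen \cite[Theorem~3.5]{Nguyen2026}
obtained the stronger conclusion that finite Erlang mixtures approximate any
density in $L^{p}(\R_{+}^{d})$ in norm, for $1\le p<\infty$. The case $p=1$ is
approximation in total variation.

Nguyen's proof, the only one we know of, belongs to the theory of positive linear
operators. It imports the $L^{p}$ convergence theorem for the univariate
Sz\'asz--Mirakjan--Kantorovich operator from \cite[Theorem~3.5]{ACL2013}; see
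also \cite{Butzer1954,Totik1983}. It lifts that theorem to each coordinate by a
contraction estimate and dominated convergence, composes the lifted operators,
identifies the result with an infinite mixture, and truncates this mixture using
norm bounds for the kernels. Convergence theorems of Kantorovich type are
themselves usually deduced from an approximation theorem for continuous functions
and a uniform bound on operator norms, as in \cite[Section~3]{Altomare2010}. On
an unbounded domain, a further argument must control the error near infinity.

The purpose of this note is to replace that chain by one estimate. Let
$\tau_{m,n}$ be the Erlang density with shape $m$ and rate $n$, and let $S$ have
density $\tau_{k,n}$. Then
\begin{equation}\label{eq:identity}
\frac1n\sum_{m=1}^{k}\tau_{m,n}(x)=\Prob(S>x),\qquad x\ge0.
\end{equation}
Up to a constant factor, the left side is a finite mixture \emph{density}. The
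right side is a \emph{survival function}, so its $L^{1}$ distance from
$\one_{(0,a]}$, over the whole half-line, is exactly $\E|S-a|$. Approximating a
uniform density in norm therefore requires only that a single Erlang variable be
close to a constant, which is seen from its variance. The rest of the proof is
linearity and the density of step functions. It uses no approximation theorem for
continuous functions, no operator norm, no kernel tail estimate and no infinite
mixture.

The ingredients are old, and our contribution is only the observation that they
suffice. Identity \eqref{eq:identity} is the standard relation between the Erlang
and Poisson laws \cite[Chapter~I]{Feller1971}. It is written in this form in
\cite[Remark~1]{RitschelWyller2024}, and \cite{Bladt2021} uses it to compute the
distribution function of a mixture. The pointwise convergence of such Poisson sums
to a step underlies Feller's inversion formula for Laplace transforms
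\cite[Chapters~VII and~XIII]{Feller1971}. The sums \eqref{eq:sampled} below are,
up to a shift of index, the multivariate form of those of Sz\'asz
\cite{Szasz1950}. For Bernstein polynomials on $[0,1]$, the $L^{1}$ error for
step functions and functions of bounded variation was studied by Hoeffding
\cite{Hoeffding1971}.

Section~\ref{sec:notation} fixes notation, Section~\ref{sec:theorems} states the
results, and Section~\ref{sec:proofs} contains the proofs. The sup-norm results
and H\"older rates of \cite{Nguyen2026} are separate from the density theorem and
are not treated here.

\section{Notation and preliminaries}\label{sec:notation}

Let $\N=\{1,2,\dots\}$ and $\R_{+}=[0,\infty)$. We write $\|\cdot\|_{p}$ for the
$L^{p}$ norm on an orthant whose dimension is clear from the context. For
$k,n\in\N$ and $m\in\N^{d}$, put
\[
\tau_{k,n}(t)=ne^{-nt}\frac{(nt)^{k-1}}{(k-1)!}\quad(t\in\R_{+}),\qquad
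\varphi_{m,n}(x)=\prod_{j=1}^{d}\tau_{m_{j},n}(x_{j})\quad(x\in\R_{+}^{d}).
\]
The function $\tau_{k,n}$ is the density of a sum of $k$ independent exponential
variables of rate $n$. It has mean $k/n$ and variance $k/n^{2}$.

\begin{definition}
Let $\mathcal{D}_{p}(\R_{+}^{d})$ be the set of probability densities in
$L^{p}(\R_{+}^{d})$. Let $\mathcal{C}_{n}$ be the set of finite linear
combinations of the $\varphi_{m,n}$, $m\in\N^{d}$, with nonnegative coefficients.
A \emph{finite multivariate Erlang mixture density with common scale $1/n$} is an
element of $\mathcal{C}_{n}$ with integral one, that is, with coefficients summing
to one.
\end{definition}

\begin{definition}
A \emph{box} is a set $\prod_{j=1}^{d}(a_{j},b_{j}]$ with
$0\le a_{j}\le b_{j}<\infty$. A \emph{step function} is a finite real linear
combination of indicators of boxes.
\end{definition}

If $s$ is a step function, so is $|s|$, as one sees by cutting the boxes along a
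common grid. We use the textbook fact that, for $1\le p<\infty$, step functions
are dense in $L^{p}(\R_{+}^{d})$, and hence those supported in a box $Q$ are dense
in $L^{p}(Q)$; see \cite[Theorem~2.40 and Proposition~6.7]{Folland1999}.

\section{Approximation theorems}\label{sec:theorems}

We start with the one estimate on which the argument rests.

\begin{lemma}[Approximation of an interval]\label{lem:interval}
For $a\ge0$, $n\in\N$ and $1\le p<\infty$,
\[
\Bigl\|\frac1n\sum_{1\le m\le na}\tau_{m,n}-\one_{(0,a]}\Bigr\|_{p}^{p}
\le\sqrt{\frac an}+\frac1n .
\]
\end{lemma}

It extends to step functions in any dimension.

\begin{proposition}[Approximation of step functions]\label{prop:step}
For every step function $s$ on $\R_{+}^{d}$, the finite sums
\begin{equation}\label{eq:sampled}
T_{n}s=n^{-d}\sum_{m\in\N^{d}}s(m/n)\,\varphi_{m,n}
\end{equation}
converge to $s$ in $L^{p}(\R_{+}^{d})$ for every $1\le p<\infty$.
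\end{proposition}

Since $T_{n}s\in\mathcal{C}_{n}$ when $s\ge0$, this leads to the main result.

\begin{theorem}[Denseness of finite Erlang mixtures; Theorem~3.5 of
\cite{Nguyen2026}]\label{thm:main}
Let $d\in\N$, $1\le p<\infty$ and $f\in\mathcal{D}_{p}(\R_{+}^{d})$. There are
finite multivariate Erlang mixture densities $g_{n}$, $n\in\N$, such that $g_{n}$
has common scale $1/n$ and
\[
\|g_{n}-f\|_{p}\longrightarrow0\qquad(n\to\infty).
\]
In particular, finite Erlang mixtures with a common scale are dense in
$\mathcal{D}_{p}(\R_{+}^{d})$.
\end{theorem}

The approximants in \cite{Nguyen2026} are built from the cell masses
\[
a_{m,n}=\int_{Q_{m,n}}f(x)\dd x,\qquad
Q_{m,n}=\prod_{j=1}^{d}\Bigl(\frac{m_{j}-1}{n},\frac{m_{j}}{n}\Bigr].
\]
The next corollary of Proposition~\ref{prop:step} shows that this explicit choice
of weights is also within reach of the short argument. It is not used in the
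proof of Theorem~\ref{thm:main}.

\begin{corollary}[Explicit weights]\label{cor:explicit}
Let $d\in\N$ and $1\le p<\infty$.
\begin{enumerate}
\item[(i)] If $f\in L^{p}(\R_{+}^{d})$, then
$\mathcal{K}_{n}f=\sum_{m\in\N^{d}}a_{m,n}\varphi_{m,n}$ converges to $f$ in
$L^{p}$.
\item[(ii)] If $f\in\mathcal{D}_{p}(\R_{+}^{d})$ and
$F_{n}=\{1,\dots,N_{n}\}^{d}$ with $N_{n}/n\to\infty$, then the finite mixtures
\[
\frac{\sum_{m\in F_{n}}a_{m,n}\,\varphi_{m,n}}{\sum_{m\in F_{n}}a_{m,n}}
\]
are defined for all large $n$ and converge to $f$ in $L^{p}$.
\end{enumerate}
\end{corollary}

Part (i) is the convergence statement of \cite[Theorem~3.1]{Nguyen2026}, and its
case $d=1$ is the result that \cite{Nguyen2026} takes from \cite{ACL2013}. The
mixtures in part (ii) are those used for weak approximation in
\cite[Theorem~3.3]{Bladt2021}.

\section{Proofs}\label{sec:proofs}

\subsection{Intervals, step functions, and the density theorem}

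\begin{proof}[Proof of Lemma~\ref{lem:interval}]
Let $k=\lfloor na\rfloor$, and let $S$ have density $\tau_{k,n}$, with $S=0$ if
$k=0$. Identity \eqref{eq:identity} is trivial for $k=0$. For $k\ge1$ it holds
because its left side, $e^{-nx}\sum_{i=0}^{k-1}(nx)^{i}/i!$, has derivative
$-\tau_{k,n}(x)$ and vanishes at infinity. Since $t^{p}\le t$ on $[0,1]$, the
quantity to be bounded is therefore at most
\[
\int_{0}^{a}\Prob(S\le x)\dd x+\int_{a}^{\infty}\Prob(S>x)\dd x
=\E(a-S)_{+}+\E(S-a)_{+}=\E|S-a|.
\]
Finally,
\[
\E|S-a|\le\sqrt{\operatorname{Var}S}+|\E S-a|
=\frac{\sqrt k}{n}+\Bigl(a-\frac kn\Bigr)\le\sqrt{\frac an}+\frac1n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
By linearity we may take $s(x)=\prod_{j}\one_{(a_{j},b_{j}]}(x_{j})$. Then
\[
T_{n}s(x)=\prod_{j=1}^{d}
\Bigl(\frac1n\sum_{na_{j}<m_{j}\le nb_{j}}\tau_{m_{j},n}(x_{j})\Bigr).
\]
Applying Lemma~\ref{lem:interval} at $b_{j}$ and at $a_{j}$ and subtracting, we
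see that the $j$th factor tends to $\one_{(a_{j},b_{j}]}$ in $L^{p}(\R_{+})$. The
product then tends to $s$, because the multilinear map
$(u_{1},\dots,u_{d})\mapsto\prod_{j}u_{j}(x_{j})$ satisfies
$\|\prod_{j}u_{j}(x_{j})\|_{p}=\prod_{j}\|u_{j}\|_{p}$ and so is continuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\|u\|=\|u\|_{1}+\|u\|_{p}$, and let $\varepsilon>0$. Choose a box $Q$ with
$\|f-f\one_{Q}\|<\varepsilon$. On $Q$ the $L^{1}$ norm is bounded by a multiple of
the $L^{p}$ norm, so there is a step function $s$ with
$\|f\one_{Q}-s\|<\varepsilon$. As $f\ge0$, we may replace $s$ by $|s|$. Then
$T_{n}s\in\mathcal{C}_{n}$, and Proposition~\ref{prop:step}, with exponents $1$
and $p$, gives $\|f-T_{n}s\|<3\varepsilon$ for all large $n$.

Thus $\inf_{h\in\mathcal{C}_{n}}\|f-h\|\to0$, and we can pick
$h_{n}\in\mathcal{C}_{n}$ with $\|f-h_{n}\|\to0$. In particular
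$\int h_{n}\to1$, so the densities $g_{n}=h_{n}/\int h_{n}\in\mathcal{C}_{n}$
converge to $f$ in $L^{p}$. For the finitely many $n$ with $h_{n}=0$, take
$g_{n}=\varphi_{(1,\dots,1),n}$.
\end{proof}

\subsection{Explicit weights}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
(i) We begin with the usual contraction estimate for Kantorovich operators. For
fixed $n$ and $x$, the numbers $n^{-d}\varphi_{m,n}(x)$ are products of Poisson
probabilities and sum to one over $m$. The $a_{m,n}$ are bounded in $m$, so the
series defining $\mathcal{K}_{n}f$ converges absolutely. Jensen's inequality,
applied to the sum and then on each cell, gives
\[
|\mathcal{K}_{n}f|^{p}\le\sum_{m}n^{-d}\varphi_{m,n}\,|n^{d}a_{m,n}|^{p}
\le\sum_{m}\varphi_{m,n}\int_{Q_{m,n}}|f|^{p}.
\]
Integration yields $\|\mathcal{K}_{n}f\|_{p}\le\|f\|_{p}$.

For a step function $s$, put $s_{n}=\sum_{m}s(m/n)\one_{Q_{m,n}}$, so that
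$\mathcal{K}_{n}s_{n}=T_{n}s$. Passing from $s$ to $s_{n}$ rounds the endpoints of
each box down to multiples of $1/n$, and hence $s_{n}\to s$ in $L^{p}$. By
Proposition~\ref{prop:step},
\[
\|\mathcal{K}_{n}f-f\|_{p}\le\|f-s_{n}\|_{p}+\|T_{n}s-f\|_{p}
\longrightarrow2\|f-s\|_{p},
\]
and the limit can be made arbitrarily small by the choice of $s$.

(ii) Let $f_{n}=f\one_{(0,N_{n}/n]^{d}}$, which tends to $f$ in both $L^{1}$ and
$L^{p}$. The denominator is $\int f_{n}$, which tends to one. The numerator is
$\mathcal{K}_{n}f_{n}$, and
\[
\|\mathcal{K}_{n}f_{n}-f\|_{p}\le\|f_{n}-f\|_{p}+\|\mathcal{K}_{n}f-f\|_{p}
\longrightarrow0.\qedhere
\]
\end{proof}

\end{document}
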